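# Attainability of the Cramér–Rao Bound on the Noise Variance in Sparse Bayesian Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we determine how far the Marginalized Cramér–Rao Bound (MCRB) of Prasad and Murthy on the noise variance in Sparse Bayesian Learning can be improved. At each parameter value, the bound is attained by an estimator tuned to that value. We therefore study the smallest worst-case ratio of Mean Square Error (MSE) to MCRB that a single estimator can achieve. With $N$ measurements and $M$ snapshots, the estimator that always returns zero has ratio at most $MN/2$. For random $\pm1$ or Gaussian matrices and $M=o(\log N)$, we show that every estimator has ratio at least $N^{1-o(1)}$. For unbiased estimators, Gaussian matrices and fixed $M\ge4$, the best ratio is $e^{\Theta(N)}$. Over all matrices there is a sharp threshold: the best ratio is $\Theta(MN)$ for $M\le(1-\epsilon)N$ and bounded for $M\ge(1+\epsilon)N$. Finally, we construct an unbiased estimator whose ratio is governed by the number of bases among the columns, and a matrix for which its exponent is asymptotically optimal.

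## I. Introduction

Sparse Bayesian Learning (SBL) recovers a compressible vector by giving each entry a Gaussian prior and learning the prior variances from the data [1], [2]. The noise variance is often learned along with them, and it controls how much of the observation the algorithm tries to explain. Prasad and Murthy [3] derived Cramér–Rao type bounds for this framework. When the hyperparameters and the noise variance are deterministic and unknown, their sharpest bound is the MCRB [3, Thm. 4 and Table I]. In their experiments with random $\pm1$ matrices, the MSE of the Expectation-Maximization estimate of the noise variance is about twice the MCRB for one snapshot, and about 14 times the MCRB for 50 snapshots [3, Table III]. This raises the question of whether some estimator stays close to the MCRB whatever the hyperparameters are.

Later work on SBL has examined identifiability and the saturation of the bound at high signal-to-noise ratio [4], [5], and the large-system behavior of evidence maximization [6]. Sharper variance bounds at a fixed parameter value are known for sparse covariance models with known noise variance [7]. No pointwise improvement is possible in the present model, because Rao's locally best quadratic estimator attains the MCRB [8]. Uniformly best unbiased estimators exist under an algebraic condition on the model [9], and maximum likelihood is well behaved once the sample size is a large multiple of the dimension [10].

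In linear regression, minimax rates for the noise variance are known when the error is measured against the total power [11], [12]. The work closest to ours in mechanism is [13], where a large number of candidate supports hides the noise level in ultra-high dimension. We need this effect when the number of columns is proportional to the number of rows, with several snapshots, and at parameter values where the MCRB is small. To our knowledge, the loss relative to the MCRB has not been quantified before.

We consider the Multiple Measurement Vector model

$$Y=\Phi X+V, \tag{1}$$

where $\Phi\in\mathbb R^{N\times L}$ is known and has columns $\Phi_i$. The $M$ columns of $X$ are independent $\mathcal N(0,\operatorname{diag}\gamma)$ vectors, and $V$ is independent white Gaussian noise of variance $\xi$. The case $M=1$ is the Single Measurement Vector model. After $X$ is marginalized, the snapshots $y_1,\dots,y_M$ (the columns of $Y$) are independent $\mathcal N(0,\Sigma)$ vectors, with

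$$\Sigma=\xi I+\sum_{i=1}^L\gamma_i\Phi_i\Phi_i^T,\qquad \theta=(\gamma,\xi)\in[0,\infty)^L\times(0,\infty).$$

Our contributions are as follows:

- For the random matrices used in [3] and few snapshots, we show that every estimator misses the MCRB by nearly the largest possible factor. Unbiased estimators miss it by a superpolynomial factor, which is exponential for Gaussian matrices.
- We show that $M=N$ is the threshold above which the MCRB is attainable within a constant factor for every matrix.
- We give upper and lower bounds on the loss of unbiased estimators whose exponents match as $M$ grows.

Sec. II defines the loss and states our tools. Secs. III and IV treat random and arbitrary matrices, respectively. Sec. V discusses the results and Sec. VI concludes. The proofs are in the Appendix.

**Notation:** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_k$ for the $L^k$ norm of a function or random variable. Also, $\operatorname{sym}(Z)=(Z+Z^T)/2$, $Y[v]=Y^Tv\in\mathbb R^M$, and $d_{\rm TV}$ is the total variation distance. For symmetric $A$ we put $\|A\|_\Sigma^2=\operatorname{Tr}(A\Sigma A\Sigma)$, which is nondecreasing in $\Sigma$ for the semidefinite order. We call $\gamma_i$ the weight of column $i$, and call the column active if $\gamma_i>0$. The positive constants $c,C$ may change from line to line.

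## II. Preliminaries

Define

$$\mathcal A=\{A=A^T:\ \operatorname{Tr}A=1,\ \ \Phi_i^TA\Phi_i=0\text{ for all }i\}.$$

For $A\in\mathcal A$ we have $\operatorname{Tr}(A\Sigma)=\xi$, so $y_m^TAy_m$ is unbiased for $\xi$, with variance $2\|A\|_\Sigma^2$. We call $\Phi$ *identifying* if $\mathcal A\neq\emptyset$, and consider only such matrices.

The MCRB on $\xi$, denoted $B(\theta)$, is the last diagonal entry of the inverse of the Fisher Information Matrix (FIM) in [3, Thm. 4 and Table I]. If $\Phi$ is identifying but the FIM is singular, the pseudoinverse is used [14]. The following form of the bound goes back to [8].

**Lemma 1.** For every $\theta$,

$$B(\theta)=\frac2M\min_{A\in\mathcal A}\|A\|_\Sigma^2\ \ge\ \frac{2\xi^2}{MN}. \tag{2}$$

*Proof:* See Appendix A.

Thus the MCRB is attained at any given $\theta$ by an unbiased estimator $M^{-1}\sum_my_m^TAy_m$, but the best $A$ depends on $\theta$. The loss of a single estimator is measured by the *gap*

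$$\mathcal G(\Phi,M)=\inf_{\hat\xi}\ \sup_\theta\ \frac{\mathbb E_\theta(\hat\xi-\xi)^2}{B(\theta)}.$$

The *unbiased gap* $\mathcal G_u(\Phi,M)$ is defined in the same way, with the infimum restricted to estimators that are unbiased for all $\theta$. Estimators may depend on $\Phi$. These gaps are the largest factors by which the MCRB can be raised in the worst case. We have $\mathcal G\le\mathcal G_u$ and $\mathcal G_u\ge1$. By (2), the estimator $\hat\xi=0$ gives

$$\mathcal G(\Phi,M)\le MN/2. \tag{3}$$

Our lower bounds place a prior on the set of active columns and use two standard reductions.

**Lemma 2.**

(a) Consider two priors on $\theta$, one with $\xi=\xi_0$ and one with $\xi=2\xi_0$. Suppose that each gives mass at least $7/8$ to $\{B(\theta)\le b\}$, and that the two laws of $Y$ are within $1/4$ in total variation. Then $\mathcal G\ge\xi_0^2/(16b)$.

(b) Let $S$ be a random index with finitely many values. For each $S$, let $\theta_S(\xi)$ be a smooth curve whose last coordinate is $\xi$. Let $I(\xi)$ be the Fisher information of the resulting mixture law of $Y$. Then $\mathcal G_u\ge\big(I(\xi)\,\mathbb E_SB(\theta_S(\xi))\big)^{-1}$.

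*Proof:* See Appendix A.

The next lemma is our main tool. It shows that a mixture of sufficiently many narrow Gaussians is smooth on a much larger scale than its components, so that it reveals little about their width. Its Fourier second-moment hypothesis follows the idea of the leftover hash lemma [15] and of Kaufman's proof of the projection theorem [16].

Let $\zeta\in\mathbb R^M$ be random, let $\mathcal U$ be side information, and let $z\sim\mathcal N(0,I_M)$ be independent of $(\zeta,\mathcal U)$. For $0<r\le1$, let $p$ be the conditional density of $\zeta+\sqrt r z$ given $\mathcal U$. Let $\partial$ denote differentiation in any one coordinate, and let $g_j$ be $\partial^jp/p$ evaluated at $\zeta+\sqrt r z$.

**Lemma 3.** Suppose that $T,D\ge1$ and

$$\mathbb E\big|\mathbb E[e^{\mathrm it\cdot\zeta}\mid\mathcal U]\big|^2\le\varepsilon\ \text{ for all }|t|\ge T,\qquad \mathbb P\big(\zeta+\sqrt r z\notin[-D,D]^M\big)\le\delta. \tag{4}$$

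Put $\eta=\varepsilon(D^2/r)^{M/2}+\delta$. Then, with an absolute constant $C$:

(a) if $j\in\{1,2,3\}$ and $\eta\le r^j$, then $\mathbb E\|\partial^jp\|_1\le CT^j$;

(b) if $\eta\le r^2$, then $\mathbb Eg_1^2\le CT^2\log(e/r)$;

(c) if $\eta\le r^3$, then $\mathbb Eg_2^2\le CT^3r^{-7/8}$.

*Proof:* See Appendix B.

For a single Gaussian, the quantities in (b) and (c) are $1/r$ and $2/r^2$.

One example will be used twice. Let $\zeta=\sum_{i=1}^nc_ix_i$, where the $c_i$ are fair bits, the $x_i$ are $\mathcal N(0,I_M)$, and all are independent. Let $\mathcal U=(x_i)_i$. The first expectation in (4) then equals $\big((1+e^{-|t|^2/2})/2\big)^n$. Hence, for $N\ge3$, $n<N$ and $M\le N$, condition (4) holds with

$$T=N,\qquad D=N^2,\qquad\varepsilon=2^{1-n},\qquad\delta=2Ne^{-N^3/2}. \tag{5}$$

## III. Lower Bounds for Random Measurement Matrices

In this section, the entries of $\Phi$ are independent. They are either uniform on $\{\pm1\}$ (Bernoulli), as in [3], or standard Gaussian.

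**Theorem 1.** Let $N\to\infty$ with $L/N\to\rho\in(1,\infty)$. There are constants $c,C$, depending only on $\rho$, such that for $1\le M\le c\log N$, with probability tending to one, $\Phi$ is identifying and the following hold.

(a) For Bernoulli or Gaussian $\Phi$,

$$\mathcal G(\Phi,M)\ge e^{-CM}\frac N{\log^2N}.$$

(b) For Gaussian $\Phi$, $\ \mathcal G_u(\Phi,M)\ge\exp(e^{-CM}N)$.

(c) For Bernoulli $\Phi$, $\ \mathcal G_u(\Phi,M)\ge\exp(N^{1/20}/10)$.

*Proof:* See Appendix C.

Together with (3), part (a) gives $\mathcal G=N^{1+o(1)}$ for $M=o(\log N)$. At the parameter values used in the proof, the MCRB predicts a relative error of $N^{-1/2+o(1)}$, and yet no test can reliably distinguish $\xi$ from $2\xi$.

To see why, suppose that slightly fewer than $N$ columns are active. Their orthogonal complement then contains only noise, and the MCRB credits the estimator with knowing this subspace. The subspace is determined by a discrete choice of columns. The FIM does not account for this choice, and a few snapshots do not reveal it.

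## IV. Bounds for Arbitrary Measurement Matrices

### A. General Estimators

We first determine how many snapshots make the MCRB attainable for every matrix.

**Theorem 2.** The following hold with absolute constants $c,C$.

(a) If $N\ge C$ and $M\le cN/\log N$, there is a matrix with $N<L\le2N$ and nonsingular FIM for which $\mathcal G(\Phi,M)\ge cMN$.

(b) If $M\le N-4$, there is an identifying matrix for which $\mathcal G(\Phi,M)\ge cM(N-M)$.

(c) If $M\ge N+16$, every identifying matrix satisfies $\mathcal G_u(\Phi,M)\le C\big(M/(M-N)\big)^5$.

*Proof:* See Appendix D.

Hence the worst-case gap grows with $M$, is still of order $N^2$ at $M=(1-\epsilon)N$, and is bounded at $M=(1+\epsilon)N$. Below the threshold, no estimator improves on $\hat\xi=0$ by more than a constant factor in this criterion. Part (c) is a routine plug-in argument in the spirit of [17], included to locate the threshold.

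### B. Unbiased Estimators

The bound (3) does not apply to unbiased estimators. The next theorem shows that four snapshots already make their gap finite. By a *basis* we mean a set of $N$ linearly independent columns.

**Theorem 3.** Let $\Phi$ be identifying and of rank $N$, with condition number $\kappa$ and $H$ bases. For $M\ge4$,

$$\mathcal G_u(\Phi,M)\le CM\kappa^4L^8H^{2/(M-1)}. \tag{6}$$

For every identifying $\Phi$, the same bound holds with $(\kappa,L,H)$ replaced by $\big(1,\,L+N,\,\binom{L+N}N\big)$.

*Proof:* See Appendix E.

With Theorem 1(b), this gives $\mathcal G_u=e^{\Theta(N)}$ for Gaussian matrices and each fixed $M\ge4$.

The constant 2 in the exponent of (6) cannot be lowered. Let $e_0,\dots,e_{N-1}$ be the standard basis of $\mathbb R^N$, and let $\Phi^\star$ have the $2N-2$ columns

$$e_i\quad\text{and}\quad e_i+e_0,\qquad1\le i\le N-1.$$

**Theorem 4.** For $N\ge3$, the matrix $\Phi^\star$ has a nonsingular FIM, $\kappa^2\le9N$ and $H=(N-1)2^{N-2}$. For all $M\ge1$,

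$$\mathcal G_u(\Phi^\star,M)\ge cN^{-9}\,4^{N/(M+4)}.$$

Consequently, $\mathcal G_u(\Phi^\star,M)=H^{(2+o(1))/M}$ whenever $M\to\infty$ and $M=o(N/\log N)$.

*Proof:* See Appendix F.

## V. Discussion

Table I collects the results. The hybrid bound on $\xi$ in [3] is $2\xi^2/(MN)$. By (2) it never exceeds the MCRB, so all our lower bounds on the gap apply to it as well.

**Table I.** The gap to the MCRB as $N\to\infty$, with $\rho$ and $\epsilon$ fixed.

| Matrix | Snapshots | $\mathcal G$ | $\mathcal G_u$ |
|---|---|---|---|
| Bernoulli | $M=o(\log N)$ | $N^{1+o(1)}$ | $\ge\exp(N^{1/20}/10)$ |
| Gaussian | fixed $M\ge4$ | $N^{1+o(1)}$ | $e^{\Theta(N)}$ |
| Worst case, $L\le2N$ | $4\le M\le cN/\log N$ | $\Theta(MN)$ | $e^{\Theta(N/M)}$ |
| Worst case, any $L$ | $M\le(1-\epsilon)N$ | $\Theta(MN)$ | $\Omega(MN)$ |
| Any | $M\ge(1+\epsilon)N$ | $O(1)$ | $O(1)$ |

These are worst-case statements. The hard instances in Theorem 1 have nearly $N$ active columns and a high signal-to-noise ratio, so they do not explain the particular ratios reported in [3]. The matrices in Theorem 2(b) have many columns and identify $\xi$ but not $\gamma$. For matrices with a nonsingular FIM, we locate the threshold only between $cN/\log N$ and $(1+\epsilon)N$. The estimator in Theorem 3 searches over all bases and is not meant for practical use.

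## VI. Conclusion

In this work, we quantified the gap between the MCRB on the noise variance and the performance of a single estimator. The bound cannot be improved at any one parameter value. In the worst case it can be raised by a factor of order $MN$ for general estimators, and by an exponential factor for unbiased ones. For general estimators and worst-case matrices, a constant factor becomes attainable at $M\approx N$. It remains open how many snapshots suffice for random matrices, where Theorem 1 shows that at least order $\log N$ are needed.

## Appendix

### A. Proofs of Lemmas 1 and 2

The FIM is $M/2$ times the Gram matrix, in the trace inner product, of the matrices $\Sigma^{-1/2}\Phi_i\Phi_i^T\Sigma^{-1/2}$ ($1\le i\le L$) and $\Sigma^{-1}$. Put $Z=\Sigma^{1/2}A\Sigma^{1/2}$. Then $A\in\mathcal A$ exactly when $Z$ has inner products $(0,\dots,0,1)$ with these matrices. The least value of $\|Z\|_F^2$ under these constraints is the last diagonal entry of the pseudoinverse of the Gram matrix. Finally, $\xi=\operatorname{Tr}Z\le\sqrt N\|Z\|_F$. This proves Lemma 1.

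For Lemma 2(a), the probabilities of $\{|\hat\xi-\xi|\ge\xi_0/2\}$ under the two priors sum to at least $3/4$. Discarding the values of $\theta$ with $B(\theta)>b$ leaves at least $1/2$. So this event has probability at least $1/4$ at some $\theta$ with $B(\theta)\le b$, and the MSE there is at least $\xi_0^2/16$.

For Lemma 2(b), let $\hat\xi$ be unbiased with variance at most $RB(\theta)$ for all $\theta$. Under the mixture, it is unbiased with variance at most $R\,\mathbb E_SB(\theta_S(\xi))$, which is locally bounded in $\xi$. The mixture is differentiable in quadratic mean, so the scalar Cramér–Rao inequality applies and gives the claim. At an endpoint of the curve, one-sided derivatives are used. ∎

### B. Proof of Lemma 3

Up to sign, $g_j$ is $r^{-j/2}$ times the conditional expectation of the $j$th Hermite polynomial of one coordinate of $z$. Hence

$$\mathbb E|g_j|^k\le C_kr^{-jk/2}. \tag{7}$$

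*Part (a).* By (7) and Cauchy–Schwarz, the expected integral of $|\partial^jp|$ outside the cube $[-D,D]^M$ is at most $C(\delta/r^j)^{1/2}\le C$.

Fix a Schwartz function $K$ on $\mathbb R$ whose Fourier transform takes values in $[0,1]$ and equals 1 on $[-1,1]$. Let $\tilde p$ be the convolution of $p$ with $TK(T\,\cdot)$ in the differentiated coordinate only. Then $\|\partial^j\tilde p\|_1\le CT^j$. The Fourier transform of $p-\tilde p$ vanishes for $|t|<T$. By Cauchy–Schwarz on the cube and Plancherel's theorem,

$$\mathbb E\Big(\int_{[-D,D]^M}|\partial^j(p-\tilde p)|\Big)^2\le\frac{(2D)^M}{(2\pi)^M}\,\varepsilon\int t_1^{2j}e^{-r|t|^2}dt\le C\varepsilon r^{-j}\Big(\frac{D^2}r\Big)^{M/2}\le C.$$

Adding the three contributions proves (a).

*Two inequalities on a line.* Let $f$ be the restriction of $p$ to a line in the differentiated direction. It is positive and smooth, and $f,f'\to0$ at infinity. We claim that, for $0<\lambda\le1$,

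$$\int_{f<\lambda|f'|}|f'|\le\lambda\|f''\|_1,\qquad\int_{f<\lambda|f''|}|f''|\le C\lambda^{1/4}\big(\|f''\|_1+\|f'''\|_1\big). \tag{8}$$

On a component $(a,b)$ of $\{f<\lambda f'\}$, we have $f=\lambda f'$ at both ends. Therefore $\int_a^b|f'|=f(b)-f(a)=\lambda\int_a^bf''$. The set $\{f<-\lambda f'\}$ is handled in the same way, which proves the first inequality.

For the second, divide the line into intervals $J$ of length $\lambda^{1/4}$, and put $a_J=\max_J|f''|$.

- If $\min_J|f''|\le a_J/2$, then $a_J\le2\int_J|f'''|$, so $\int_J|f''|\le2\lambda^{1/4}\int_J|f'''|$.
- Otherwise, $f''$ has constant sign and $|f''|\ge a_J/2$ on $J$. The subset of $J$ where $0<f<\lambda a_J$ then has measure at most $C\sqrt\lambda$. It contributes at most $C\sqrt\lambda\,a_J\le2C\lambda^{1/4}\int_J|f''|$.

Summing over $J$ proves (8).

*Parts (b) and (c).* Put $m_j(u)=\mathbb E[|g_j|\mathbf 1\{|g_j|>u\}]$, so that $\mathbb Eg_j^2=\int_0^\infty m_j(u)\,du$. By (a), $m_j(u)\le CT^j$. For $u\ge1$, integrate (8) with $\lambda=1/u$ over the other coordinates and use (a). Together with (7), this gives, under the hypotheses of (b) and (c) respectively,

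$$m_1(u)\le C\min\{T^2u^{-1},\ r^{-3/2}u^{-2}\},\qquad m_2(u)\le C\min\{T^3u^{-1/4},\ r^{-14}u^{-13}\}.$$

Splitting the first integral at $u=r^{-3/2}$ and the second at $u=r^{-7/6}$ completes the proof. ∎

### C. Proof of Theorem 1

We use the following standard facts. The first four hold for both ensembles.

- **(F1)** [18] The least singular value of an $n_1\times n_2$ matrix, $n_1\ge n_2$, is at most $u(\sqrt{n_1}-\sqrt{n_2-1})$ with probability at most $(Cu)^{n_1-n_2+1}+e^{-cn_1}$.
- **(F2)** [19] The squared length of the projection of a column on a fixed $k$-dimensional subspace lies in $[3k/4,5k/4]$, except with probability $2e^{-ck}$.
- **(F3)** [19] An $n_1\times n_2$ matrix with independent isotropic columns of bounded sub-Gaussian norm has operator norm at most $C\sqrt{n_1+n_2}$, except with probability $2e^{-n_1-n_2}$.
- **(F4)** [20] A polynomial $Z$ of degree at most 16 in the entries satisfies $\|Z\|_k\le Ck^8\|Z\|_1$ for $k\ge2$.
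- **(F5)** [21] A quadratic polynomial $Z$ in Gaussian variables with $\mathbb EZ^2=1$ satisfies $\mathbb P(|Z|\le u)\le C\sqrt u$.

Throughout, $N$ is large, and probabilities and expectations include the randomness of $\Phi$ unless stated otherwise.

**1) The prior.** Let $C_0\ge4$ be an absolute constant, fixed in step 2. Put

$$q=\lceil e^{C_0M}\rceil,\qquad s=\lfloor\min(N,L-N)/q\rfloor.$$

For $M\le\log N/(25C_0)$ we have $s\ge N^{0.95}$. Let $1\le n\le s$, and call the first $N-s-n$ columns *strong*. Among the other columns, fix $s$ disjoint groups of size $q$. Let $S$ consist of one column from each group, chosen uniformly and independently. Give weight $N^3$ to the strong columns, weight 1 to those in $S$, and weight 0 to the rest. Then $N-n$ columns are active.

Put $\ell=s$ in the Gaussian case. In the Bernoulli case, put $\ell=n$ and require $n\ge N^{0.9}$. We will choose $n$ and $\xi_0\le1/2$ so that

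$$n\log(s/\xi_0)\le10s,\qquad M\log(N/\xi_0)\le c_0\ell, \tag{9}$$

where $c_0$ is a small constant, fixed in step 3. In steps 2 and 3, each row of $V$ may have its own variance in $[\xi_0,2\xi_0]$. Fix a row $j$, and let $\Phi^-,Y^-$ be $\Phi,Y$ with this row deleted.

**2) The set $S$ cannot be recovered.** We claim that every randomized estimate $S'$ computed from $(\Phi^-,Y^-)$, with one column from each group, satisfies

$$\mathbb P(|S\cap S'|\ge s/2)\le Ce^{-c\ell}. \tag{10}$$

Write $Y^-=\Psi X_0+E$, where $\Psi$ holds the strong columns of $\Phi^-$ and $X_0$ their coefficients. By (F1), (F3) and $\chi^2$ tail bounds, except with probability $Ce^{-cs}$, the least singular value of $\Psi$ is at least 1 and $\|E\|_F^2\le N^3$. Let $O$ be an orthonormal basis of the orthogonal complement of the range of $\Psi$. Its dimension is $d=s+n-1$. Observing $Y^-$ is equivalent to observing

$$X_0+\Psi^+E\qquad\text{and}\qquad Z=O^TE.$$

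Given everything except $X_0$, the first of these has a likelihood ratio with respect to $X_0$ whose second moment is $\exp(\|\Psi^+E\|_F^2/N^3)\le e$. By Cauchy–Schwarz, it therefore suffices to prove (10) when this observation is replaced by $X_0$. Then $S'$ is a randomized function of $(\Phi^-,Z)$. We condition on $\Psi$.

Put $F=O^T\Phi_S^-\in\mathbb R^{d\times s}$. Given $\Phi^-$ and $S$, the columns of $Z$ are independent Gaussian vectors with covariance $\Lambda\succeq FF^T+\xi_0I$. Hence $\det\Lambda\ge\xi_0^{n-1}\det(F^TF)$.

By Gram–Schmidt, $\det(F^TF)$ is a product of $s$ squared projections of successive columns. Each projection is on a subspace determined by the earlier columns, and the dimensions are at least $d,d-1,\dots,n$. In the Bernoulli case, apply (F2) to each factor. In the Gaussian case, the factors are independent $\chi^2$ variables, and we apply Markov's inequality with $\sup_k\mathbb E(\chi_k^2/k)^{-1/4}<\infty$. In both cases,

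$$\det(F^TF)\ge s^se^{-Cs}$$

except with probability $Ce^{-c\ell}$. Also, (F3) applied to $F$ gives $\|Z\|_F^2\le CMs^2$, except with probability $Ce^{-cs}$.

Compare $Z$ with a matrix of independent $\mathcal N(0,s)$ entries. On the events above, by (9), the likelihood ratio is at most

$$\big(s^d/\det\Lambda\big)^{M/2}\exp\big(\|Z\|_F^2/(2s)\big)\le e^{C_1Ms},$$

where $C_1$ is absolute and does not depend on $q$. Under the comparison law, $S'$ is independent of $S$, so the event in (10) has probability at most $2^sq^{-s/2}$. With $C_0=2C_1+4$ we have $e^{C_1Ms}2^sq^{-s/2}\le e^{-s}$. This proves (10).

**3) Each row of $Y$ is smooth.** Let $X_i\in\mathbb R^M$ be the rows of $X$. Put $\zeta=\sum_i\Phi_{ji}X_i$ and $\mathcal U=(\Phi,Y^-)$. Let $(X',S')$ be a conditionally independent draw from the posterior of $(X,S)$ given $(\Phi^-,Y^-)$. Row $j$ of $\Phi$ is independent of all these variables. Hence

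$$\mathbb E\big|\mathbb E[e^{\mathrm it\cdot\zeta}\mid\mathcal U]\big|^2=\mathbb E\prod_i\psi\big(t\cdot(X_i-X_i')\big)\le\mathbb E\prod_{i\in S\setminus S'}|\psi(t\cdot X_i)|,$$

where $\psi(u)=\cos u$ or $e^{-u^2/2}$ is the characteristic function of an entry of $\Phi$.

For $i\in S$, the variables $t\cdot X_i$ are independent $\mathcal N(0,|t|^2)$. There is an absolute $c_1>0$ such that $\mathbb P(|\psi(t\cdot X_i)|>1-c_1)\le1/8$ whenever $|t|\ge1$. Except with probability $e^{-cs}$, at most $s/4$ indices of $S$ have this property. By (10), the last expectation is at most $(1-c_1)^{s/4}+Ce^{-c\ell}$.

Given $\Phi$ and $S$, each entry of row $j$ of $Y$ is Gaussian, with variance at most $1+N^3\sum_i\Phi_{ji}^2$. Thus (4) holds with $T=1$, $D=N^3$, $\varepsilon=Ce^{-c\ell}$ and $\delta=Ce^{-cN}$. If $c_0$ is small enough, (9) gives $\eta\le r^3$ for every $r\in[\xi_0,2\xi_0]$. By Lemma 3, the conditional density $p$ of row $j$ satisfies

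$$\mathbb E\|\partial^2p\|_1\le C,\qquad\mathbb Eg_2^2\le C\xi_0^{-7/8}.$$

Let $P_\xi$ be the law of $Y$ given $\Phi$ when all rows have noise variance $\xi$. Raise the variances from $\xi_0$ to $2\xi_0$ one row at a time. The heat equation $\partial_rp=\frac12\Delta p$ gives

$$\mathbb E\,d_{\rm TV}(P_{\xi_0},P_{2\xi_0})\le CNM\xi_0. \tag{11}$$

By the same equation, the score of $P_\xi$ is half the sum of $NM$ terms of the form $g_2$. Therefore

$$\mathbb E\,I(\xi_0)\le CN^2M^2\xi_0^{-7/8}. \tag{12}$$

**4) The MCRB for large $n$.** Fix a set $J$ of $N-n$ columns, where $N^{0.9}\le n\le N$. We claim that, except with probability $\exp(-N^{1/15})$, there is a matrix

$$A\in\mathcal A\quad\text{with}\quad A\Phi_i=0\ \ (i\in J),\qquad\|A\|_F^2\le64L/n^2. \tag{13}$$

If $\gamma$ is supported on $J$, then $A\Sigma=\xi A$, and (2) gives

$$B(\theta)\le128L\xi^2/(Mn^2). \tag{14}$$

The proof uses the near-orthogonality of centered rank-one matrices, as in [22]. Condition on the columns in $J$. Let $W$ have $n$ orthonormal columns orthogonal to them. For $i\notin J$, put

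$$a_i=W^T\Phi_i,\qquad K_i=a_ia_i^T-|a_i|^2I_n/n.$$

Let $G$ be the Gram matrix of the $K_i$ with its diagonal set to zero. Its other entries are $(a_i\cdot a_k)^2-|a_i|^2|a_k|^2/n$, and they have fourth moments at most $Cn^4$.

The operator $\mathcal C=\mathbb E\,K_i\otimes K_i$ has rank at most $n^2$. Its norm is at most 2, since $\operatorname{Var}(\Phi_i^TQ\Phi_i)\le2\|Q\|_F^2$ for symmetric $Q$. In the expansion of $\mathbb E\operatorname{Tr}G^4$, each term with four distinct indices equals $\operatorname{Tr}\mathcal C^4\le16n^2$. There are at most $2L^3$ other nonzero terms. Hence

$$\mathbb E\operatorname{Tr}G^4\le16L^4n^2+CL^3n^4\le CN^{-0.6}n^8.$$

Apply (F4) to $\operatorname{Tr}G^4$ with $k=cN^{0.075}$, and apply (F2) to each $a_i$. Except with the stated probability, $\|G\|\le n^2/4$ and $3n/4\le|a_i|^2\le2n$ for all $i$. In particular, $\|K_i\|_F^2\ge n^2/2$.

For any coefficient vector $b$, put $u=\sum_ib_i|a_i|^2/n$, so that $u^2\le4L|b|^2$. Since the $K_i$ are traceless,

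$$\Big\|I_n-\sum_ib_ia_ia_i^T\Big\|_F^2=n(1-u)^2+\Big\|\sum_ib_iK_i\Big\|_F^2\ge n(1-u)^2+\frac{n^2u^2}{16L}\ge\frac{n^2}{64L}.$$

Let $R$ be the component of $I_n$ orthogonal to all $a_ia_i^T$. Then $\operatorname{Tr}R=\|R\|_F^2\ge n^2/(64L)$, and $A=WRW^T/\operatorname{Tr}R$ satisfies (13).

The case $n=N$ shows that, with probability tending to one, $\mathcal A$ contains a matrix $A_0$ with $\|A_0\|_F\le1$. In particular, $\Phi$ is identifying.

**5) The MCRB for bounded $n$.** Let $\Phi$ be Gaussian and $n=72\lceil\rho\rceil$. We claim that, under the prior of step 1 with $\xi\le1$,

$$\mathbb E\,B(\theta)\le N^C\xi. \tag{15}$$

Condition on $S$ and on the active columns. Let $O$ and $W$ be orthonormal bases of their span and of its complement. For inactive $i$, the vectors $a_i=W^T\Phi_i$ and $b_i=O^T\Phi_i$ are independent standard Gaussian vectors. The matrix

$$A=WW^T/n+\operatorname{sym}(WZO^T)$$

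belongs to $\mathcal A$ if $\langle Z,a_ib_i^T\rangle=-|a_i|^2/n$ for all inactive $i$. Let $\delta_i$ be the distance of $a_ib_i^T$ from the span of the other such matrices. When all $\delta_i$ are positive, the dual basis gives a solution with $\|Z\|_F\le\sum_i|a_i|^2/(n\delta_i)$.

An $n\times(N-n)$ array contains six blocks of size $(n/6)\times\lfloor(N-n)/6\rfloor$ that share no rows or columns. Each block has more than $L$ entries. It therefore supports a matrix $Q_l$, with $\|Q_l\|_F=1$, that is orthogonal to all $a_kb_k^T$ with $k\ne i$ and depends only on them. Given these, the six variables $a_i^TQ_lb_i$ are independent, have unit variance, and are bounded by $\delta_i$ in absolute value.

By (F5), $\mathbb P(\delta_i\le u)\le Cu^3$. Hölder's inequality then gives $\mathbb E\|Z\|_F^2\le CL^2$, conditionally on the active columns. Finally, $\|A\|_\Sigma\le\xi+(\xi\|\Sigma\|)^{1/2}\|Z\|_F$ and $\mathbb E\|\Sigma\|\le N^C$. This proves (15).

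**6) Conclusion.** For (a), take $n=\lfloor s/\log N\rfloor$ and $\xi_0=N^{-2}$, which satisfy (9). By (11), step 4 and Markov's inequality, with probability tending to one, $d_{\rm TV}(P_{\xi_0},P_{2\xi_0})\le1/4$ and (14) holds for at least $7/8$ of the sets $S$. Lemma 2(a) gives

$$\mathcal G\ge cMn^2/L\ge e^{-CM}N/\log^2N.$$

For (b), take $n=72\lceil\rho\rceil$ and $\xi_0=e^{-c_2s/M}$ with $c_2=\min(c_0/2,1/n)$. These satisfy (9). By (12), (15), Markov's inequality and Lemma 2(b), with probability tending to one,

$$\mathcal G_u\ge N^{-C}\xi_0^{-1/8}. \tag{16}$$

Since $s/M\ge N^{0.9}$ and $s\ge ce^{-C_0M}N$, this proves (b).

For (c), take $n=\lceil N^{0.9}\rceil$ and $\xi_0=\exp(-N^{1/20})$, which satisfy (9). The expected fraction of sets $S$ for which (13) fails is at most $\xi_0$. For those sets, the matrix $A_0$ gives $B(\theta)\le2\|\Sigma\|^2\le N^C$. Thus $\mathbb E_SB\le N^C\xi_0$ with probability tending to one, and (16) holds again. This proves (c). ∎

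### D. Proof of Theorem 2

**1) The matrix.** Write $N=2k+n+2$. Name the standard basis vectors $f_j,g_j$ ($1\le j\le k$), $e_i$ ($1\le i\le n$), $e_0$ and $e_0'$. Let $Q_i,Q_i'$ be finite subsets of $[0,1]$ that contain 0. The columns of $\Phi$ are

$$u_j^\pm=2f_j\pm g_j+\sqrt N\,e_0,\qquad v_j=f_j+\sqrt N\,e_0',\qquad e_i+ce_0+c'e_0'\quad(c\in Q_i,\ c'\in Q_i').$$

We use two priors:

- Under the first, $\xi=1$, each $u_j^\pm$ has weight $1/2$, and each $v_j$ has weight 0.
- Under the second, $\xi=2$, each $u_j^\pm$ has weight 0, and each $v_j$ has weight 3.

Under both, draw $c_i\in Q_i$ and $c_i'\in Q_i'$ uniformly and independently. Give weight $\beta^2$ to $e_i+c_ie_0+c_i'e_0'$, and add weight $2-\xi$ to $e_i$. All remaining weights are zero. Under both priors, the coordinates $f_j,g_j$ of a snapshot are independent, with variances 5 and 2.

**2) The MCRB is small under both priors.** Put

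$$w=e_0-\sum_ic_ie_i,\quad w'=e_0'-\sum_ic_i'e_i,\quad\bar f=\frac1k\sum_jf_j,\quad F=\frac1k\sum_jf_jf_j^T,\quad G=\frac1k\sum_jg_jg_j^T.$$

Evaluating the quadratic forms on each type of column shows that $\mathcal A$ contains

$$A_1=\frac{4G-F}3+\frac{\operatorname{sym}(w'\bar f^T)}{3\sqrt N},\qquad A_2=G-\frac{\operatorname{sym}(w\bar f^T)}{2\sqrt N}.$$

Under both priors, $\|F\|_\Sigma^2=25/k$, $\|G\|_\Sigma^2=4/k$ and $\bar f^T\Sigma\bar f=5/k$. The vector $w'$ is orthogonal to the $u_j^\pm$ and to the selected columns $e_i+c_ie_0+c_i'e_0'$. Under the first prior, therefore, $w'^T\Sigma w'\le2|w'|^2\le2N$. Likewise, $w^T\Sigma w\le2N$ under the second.

Use $A_1$ under the first prior and $A_2$ under the second. Since $\|\operatorname{sym}(ab^T)\|_\Sigma^2\le(a^T\Sigma a)(b^T\Sigma b)$, we get $B(\theta)\le C/(Mk)$ in both cases. By Lemma 2(a), $\mathcal G\ge cMk$ as soon as the two laws of $Y$ are within $1/4$ in total variation.

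**3) The two laws are close.** Under both priors we can write

$$Y[e_i]=\beta x_i+\sqrt2z_i,\qquad Y[e_0]=\beta\sum_ic_ix_i+z+a,\qquad Y[e_0']=\beta\sum_ic_i'x_i+z'+a'.$$

Here $x_i,z_i,z,z'$ are independent $\mathcal N(0,I_M)$ vectors. The vectors $a,a'$ collect the remaining noise and the contributions of $u_j^\pm$ and $v_j$. Their entries have variance at most $2N^2$. The collection $(a,a',Y[f_j],Y[g_j])_j$ is independent of $(c_i,c_i',x_i,z_i,z,z')_i$.

Deleting $a$ and $a'$ gives a law that is the same for both priors. Let $p$ be the density of $\sum_ic_ix_i+z/\beta$ given $(x_i)_i$, and define $p'$ similarly. The distance of either law from the common one is at most

$$\mathbb E\,d_{\rm TV}\big(p,p(\cdot-a/\beta)\big)+\mathbb E\,d_{\rm TV}\big(p',p'(\cdot-a'/\beta)\big). \tag{17}$$

It suffices to make (17) at most $1/8$.

*Part (a).* Take $k=\lfloor N/4\rfloor$ and $\beta=N^4$. Let $(Q_i,Q_i')=(\{0,1\},\{0\})$ for $i\le n/2$, and $(\{0\},\{0,1\})$ otherwise. Then $L=2N-k-4$.

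The FIM is nonsingular because $I$ and the matrices $\Phi_i\Phi_i^T$ are linearly independent. Indeed, in a vanishing combination, the off-diagonal entries in rows $e_0,e_0'$ force every coefficient to vanish, except those of $I$ and the $e_ie_i^T$. The diagonal then forces these to vanish too.

Apply Lemma 3(a) with $j=1$ and $r=N^{-8}$, using (5) with at least $\lfloor n/2\rfloor$ bits. For $M\le cN/\log N$ and large $N$,

$$\eta\le2^{1-\lfloor n/2\rfloor}N^{6M}+\delta\le r.$$

Since $a,a'$ are independent of the $x_i$, expression (17) is at most $CM\cdot(N/\beta)\cdot N=o(1)$.

*Part (b).* Take $k=\lfloor(N-M-2)/2\rfloor\ge(N-M)/5$, so that $n\ge M$. Suppose first that the $c_i,c_i'$ are uniform on $[0,1]$. The $x_i$ span $\mathbb R^M$ almost surely, so $\sum_ic_ix_i$ has a conditional density. Translation is continuous in $L^1$, and adding $z/\beta$ cannot increase total variation. Hence (17) tends to zero as $\beta\to\infty$. Fix $\beta$ so that it is at most $1/16$ under both priors.

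Now round the $c_i,c_i'$ down to multiples of $1/q$. Because of the Gaussian terms $z/\beta$ and $z'/\beta$, the expected change of $p$ and $p'$ in $L^1$ tends to zero as $q\to\infty$. So (17) is at most $1/8$ for $Q_i=Q_i'=\{0,1/q,\dots,1-1/q\}$ with $q$ large.

**4) Part (c).** Put $d=M-N$ and $m=N+\lfloor d/2\rfloor$. Let $\hat\Sigma$ be the sample covariance of the first $m$ snapshots, and let $\hat A$ minimize $\|A\|_{\hat\Sigma}$ over $\mathcal A$. Average $y^T\hat Ay$ over the remaining snapshots. This estimator is conditionally unbiased, with variance at most $(4/d)\,\mathbb E\|\hat A\|_\Sigma^2$.

Let $\Omega=\Sigma^{-1/2}[y_1,\dots,y_m]$, a standard Gaussian matrix, and let $\kappa_0$ be its condition number. Comparing $\hat\Sigma$ with $\Sigma$ in both directions gives $\|\hat A\|_\Sigma\le\kappa_0^2\min_{\mathcal A}\|A\|_\Sigma$. Hence $\mathcal G_u\le(2M/d)\,\mathbb E\kappa_0^4$. By [23, Prop. 10.4], for $u\ge1$,

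$$\mathbb P\Big(\|\Omega^+\|\ge\frac{e\sqrt m}{m-N+1}\,u\Big)\le u^{-(m-N+1)}\le u^{-9}.$$

Since $\mathbb E\|\Omega\|^8\le Cm^4$, Cauchy–Schwarz gives $\mathbb E\kappa_0^4\le C(M/d)^4$. ∎

### E. Proof of Theorem 3

**1) The estimator.** Put $m=M-1$, and let $\hat\Sigma$ be the sample covariance of the first $m$ snapshots. For a basis $S$, let $w_i^T$ ($i\in S$) be the rows of $\Phi_S^{-1}$. Define

$$\hat\Sigma_S=\sum_{i\in S}(w_i^T\hat\Sigma w_i)\,\Phi_i\Phi_i^T,\qquad q_{S,i}=\frac{w_i^T\hat\Sigma w_i}{w_i^T\Sigma w_i}\sim\frac{\chi_m^2}m.$$

Let $(\hat S,\hat A)$ minimize $\|A\|_{\hat\Sigma_S}$ over all bases $S$ and all $A\in\mathcal A$. Put $\hat\xi=y_M^T\hat Ay_M$. This estimator is conditionally unbiased, and its MSE is $2\,\mathbb E\|\hat A\|_\Sigma^2$.

**2) The minimum is small.** Put $d_i=\gamma_i+\xi/\|\Phi\|^2$ and $\Sigma'=\sum_id_i\Phi_i\Phi_i^T$. Then $\Sigma'\preceq\Sigma\preceq\kappa^2\Sigma'$. As in the construction of barycentric spanners [24], let $S^*$ maximize $|\det\Phi_S|\prod_{i\in S}\sqrt{d_i}$.

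By Cramer's rule, $d_j(w_i\cdot\Phi_j)^2\le d_i$ for all $i\in S^*$ and all $j$. Thus $w_i^T\Sigma w_i\le\kappa^2Ld_i$. It follows that $\hat\Sigma_{S^*}\preceq\kappa^2Lq_*\Sigma$, where $q_*=\max_iq_{S^*,i}$. By (2),

$$\|\hat A\|_{\hat\Sigma_{\hat S}}^2\le\kappa^4L^2q_*^2\,MB(\theta)/2. \tag{18}$$

**3) The true norm is not much larger.** Fix $S$ and $A\in\mathcal A$. Choose coordinates in which $\hat\Sigma_S=I$ and $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$, with $\lambda_1\ge\lambda_2\ge\cdots$. In the sum $\|A\|_\Sigma^2=\sum_{i,j}\lambda_i\lambda_jA_{ij}^2$, every coefficient except that of $A_{11}^2$ is at most $\lambda_1\lambda_2$. Unbiasedness controls the remaining term, because

$$\lambda_1A_{11}=\xi-\sum_{i\ge2}\lambda_iA_{ii}.$$

Therefore

$$\|A\|_\Sigma^2\le2\xi^2+2N\lambda_1\lambda_2\|A\|_{\hat\Sigma_S}^2. \tag{19}$$

The $\lambda_i$ are the eigenvalues of the matrix with entries $\varrho_{ij}/\sqrt{q_{S,i}q_{S,j}}$, where $\varrho_{ij}$ is the correlation of $w_i\cdot y_1$ and $w_j\cdot y_1$. Summing its principal $2\times2$ minors gives

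$$\lambda_1\lambda_2\le Q_S:=\sum_{i<j}\frac{1-\varrho_{ij}^2}{q_{S,i}\,q_{S,j}}.$$

**4) Moments.** Put $a=m/2-1/(4L)\ge5/4$. Then

$$\mathbb E(\chi_m^2/m)^{-a}=(m/2)^a\,\frac{\Gamma(1/(4L))}{\Gamma(m/2)}\le C^mL.$$

Given $w_i\cdot y_1,\dots,w_i\cdot y_m$, the variable $mq_{S,j}/(1-\varrho_{ij}^2)$ is noncentral $\chi_m^2$, and so it stochastically dominates $\chi_m^2$. Each term of $Q_S$ therefore has $L^a$ norm at most $(C^mL)^{2/a}\le CL^2$. Since $H\le2^L$ and $1/a-2/m\le1/L$,

$$\big\|\max_SQ_S\big\|_a\le CN^2L^2H^{1/a}\le CN^2L^2H^{2/m}.$$

Also $\|q_*^2\|_5\le CN$. Combine (18), (19), the inequality $2\xi^2\le MNB(\theta)$, and Hölder's inequality with exponents $5/4$ and $5$. This gives

$$\mathbb E\|\hat A\|_\Sigma^2\le CM\kappa^4N^4L^4H^{2/m}B(\theta),$$

which proves (6).

For the last assertion, take the bases from the columns of $[\Phi,\ I]$, leave $\mathcal A$ unchanged, and put $d=(\gamma,\xi,\dots,\xi)$. Then $\Sigma'=\Sigma$, and the same proof applies. ∎

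### F. Proof of Theorem 4

Consider a vanishing combination of $I$ and the rank-one matrices formed from the columns of $\Phi^\star$. The entries $(0,i)$, $(0,0)$ and $(i,i)$ force in turn all coefficients to vanish, so the FIM is nonsingular. A basis contains both columns for one index $i$ and one column for each other index, which gives the value of $H$. Also, $\sum_{i\ge1}\big(v_i^2+(v_i+v_0)^2\big)$ lies between $|v|^2/3$ and $3N|v|^2$, so $\kappa^2\le9N$.

Put $r=4N^4\,4^{-N/(M+4)}$. If $r>1/2$, the lower bound follows from $\mathcal G_u\ge1$. So assume $r\le1/2$, which implies $M\le N$.

Let $c_2,\dots,c_{N-1}$ be independent fair bits, and put $c_1=0$. For $0<\xi\le r$, put $h=r-\xi$ and assign weights as follows:

- Give weight $1-r$ to $e_1$ and weight $h$ to $e_1+e_0$.
- For $i\ge2$, give weight 1 to $e_i+c_ie_0$, and add weight $h$ to $e_i$.

All remaining weights are zero. We can then write

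$$Y[e_i]=x_i+\sqrt r\,z_i\quad(i\ge2),\qquad Y[e_0]=\sum_{i\ge2}c_ix_i+hY[e_1]+\sqrt{r-h^2}\,z,$$

where $Y[e_1],x_i,z_i,z$ are independent $\mathcal N(0,I_M)$ vectors, independent of the bits.

We first bound the Fisher information of the mixture at $\xi=r$. Revealing the $x_i$ can only increase it. The score is then $Y[e_1]\cdot\nabla\log p(Y[e_0])$, where $p$ is the density of $\sum_ic_ix_i+\sqrt r z$ given $(x_i)_i$. By (5) with $n=N-2$ and the choice of $r$,

$$\eta=2^{3-N}(N^4/r)^{M/2}+2Ne^{-N^3/2}\le r^2.$$

At $\xi=r$, the vector $Y[e_1]$ is independent of $Y[e_0]$ and the $x_i$. Lemma 3(b) therefore gives

$$I(r)\le CMN^2\log(e/r)\le CMN^3.$$

Next we bound the MCRB at $\xi=r$. Put

$$w=e_0-\sum_{i\ge1}c_ie_i,\qquad b=e_0-\sum_{i\ge1}(1-c_i)e_i.$$

The active columns $e_i+c_ie_0$ are orthogonal to $w$, the other columns are orthogonal to $b$, and $w\cdot b=1$. Hence $\operatorname{sym}(wb^T)\in\mathcal A$. Since $w^T\Sigma w\le rN$ and $b^T\Sigma b\le2N$, equation (2) gives $B(\theta)\le4rN^2/M$. By Lemma 2(b),

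$$\mathcal G_u(\Phi^\star,M)\ge\frac c{rN^5}\ge c'N^{-9}\,4^{N/(M+4)}.$$

The last assertion follows by comparison with (6). ∎

## References

[1] M. E. Tipping, "Sparse Bayesian learning and the relevance vector machine," *J. Mach. Learn. Res.*, vol. 1, 2001.

[2] D. P. Wipf and B. D. Rao, "An empirical Bayesian strategy for solving the simultaneous sparse approximation problem," *IEEE Trans. Signal Process.*, vol. 55, 2007.

[3] R. Prasad and C. R. Murthy, "Cramér-Rao-type bounds for sparse Bayesian learning," *IEEE Trans. Signal Process.*, vol. 61, 2013; arXiv:1202.1119.

[4] P. Pal and P. P. Vaidyanathan, "Parameter identifiability in sparse Bayesian learning," in *Proc. ICASSP*, 2014.

[5] A. Koochakzadeh and P. Pal, "On saturation of the Cramér Rao bound for sparse Bayesian learning," in *Proc. ICASSP*, 2017.

[6] F. Xiao and D. T. M. Slock, "Large-system analysis of sparse Bayesian learning," arXiv:2609.06560, 2026.

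[7] A. Jung, S. Schmutzhard, F. Hlawatsch, and A. O. Hero III, "Performance bounds for sparse parametric covariance estimation in Gaussian models," arXiv:1101.3838, 2011.

[8] C. R. Rao, "Minimum variance quadratic unbiased estimation of variance components," *J. Multivariate Anal.*, vol. 1, 1971.

[9] J. Seely, "Quadratic subspaces and completeness," *Ann. Math. Statist.*, vol. 42, 1971.

[10] P. Zwiernik, C. Uhler, and D. Richards, "Maximum likelihood estimation for linear Gaussian covariance models," *J. Roy. Statist. Soc. B*, vol. 79, 2017.

[11] L. H. Dicker, "Variance estimation in high-dimensional linear models," *Biometrika*, vol. 101, 2014.

[12] N. Verzelen and E. Gassiat, "Adaptive estimation of high-dimensional signal-to-noise ratios," *Bernoulli*, vol. 24, 2018; arXiv:1602.08006.

[13] N. Verzelen, "Minimax risks for sparse regressions: Ultra-high dimensional phenomenons," *Electron. J. Statist.*, vol. 6, 2012.

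[14] P. Stoica and T. L. Marzetta, "Parameter estimation problems with singular information matrices," *IEEE Trans. Signal Process.*, vol. 49, 2001.

[15] R. Impagliazzo, L. A. Levin, and M. Luby, "Pseudo-random generation from one-way functions," in *Proc. STOC*, 1989.

[16] R. Kaufman, "On Hausdorff dimension of projections," *Mathematika*, vol. 15, 1968.

[17] I. S. Reed, J. D. Mallett, and L. E. Brennan, "Rapid convergence rate in adaptive arrays," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 10, 1974.

[18] M. Rudelson and R. Vershynin, "Smallest singular value of a random rectangular matrix," *Comm. Pure Appl. Math.*, vol. 62, 2009.

[19] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018, Chs. 4 and 6.

[20] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge Univ. Press, 2014, Chs. 9 and 11.

[21] A. Carbery and J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Math. Res. Lett.*, vol. 8, 2001.

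[22] A. Fengler and P. Jung, "On the restricted isometry property of centered self Khatri-Rao products," arXiv:1905.09245, 2019.

[23] N. Halko, P. G. Martinsson, and J. A. Tropp, "Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions," *SIAM Rev.*, vol. 53, 2011.

[24] B. Awerbuch and R. Kleinberg, "Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches," in *Proc. STOC*, 2004.
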